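# Source Delay in Mobile Ad Hoc Networks with Markov and Random Walk Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time $U$ that a packet spends at its source is a basic part of its delay in a mobile ad hoc network (MANET). Gao, Shen, Jiang and Li found the distribution, mean and variance of $U$ under a dispatching scheme with limit $f$ (PD-$f$), assuming that all nodes are placed independently afresh in every slot. We first extend their matrix formulas to independent nodes that follow any common irreducible aperiodic Markov chain. The matrices are then exponentially large, so we derive explicit asymptotics for large networks of fixed node density. Here the nodes perform symmetric, uniformly aperiodic and nondegenerate planar random walks whose truncated Green function $G$ diverges, as it does for local walks. For a growing buffer size $M$, at most the side length of the network, and a load within $O(G/M)$ of capacity, we obtain the limiting distribution, mean and variance in closed form. The mean can exceed its value under independent placement by a factor of order at least $G$. We also find the leading term of $\log\Pr\{U>u\}$ for every scaling of the buffer, with $M=O(u)$ required at or above capacity. For a fixed buffer this term has order $u/\sqrt G$, whereas independent placement gives order $u$.

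## I. Introduction

A mobile ad hoc network (MANET) carries traffic between moving nodes without fixed infrastructure. Before a packet can travel through such a network, it must wait until its source wins the channel. The time it stays at the source, called the source delay, therefore matters for any delay or lifetime guarantee.

Gao, Shen, Jiang and Li [1] computed the cumulative distribution function (CDF), mean and variance of the source delay for a finite buffer and the packet dispatching scheme with limit $f$ (PD-$f$). They assume independent and identically distributed (IID) mobility, which makes the transmission opportunities of a source independent from slot to slot. Later frameworks for buffer-limited MANETs also describe these opportunities by a Bernoulli process, even when they allow other mobility models [2], [3] (see Section VI for related works).

When nodes move locally, this independence is lost. A crowd around the source disperses slowly and competes for the channel as long as it lasts, so the queue is coupled to the positions of all nodes. This paper analyzes the source delay with that coupling retained. Its contributions are as follows.

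- We extend the main theorem of [1] to every irreducible aperiodic Markov mobility model (Theorem 1). This step follows the argument of [1], but its matrices have size exponential in the number of nodes. The next two results are the main ones. They concern large networks of fixed density with symmetric random walks satisfying condition (1) below.

- When the truncated Green function $G$ of the walk diverges, we obtain closed forms for the limiting CDF, mean and variance near capacity, for growing buffers no larger than the side length of the network (Theorem 2). In this regime the IID formula can underestimate the mean by an unbounded factor.

- When $G$ diverges, we determine the logarithmic tail of the source delay, including its constant, for every scaling of the buffer size $M$ with the deadline $u$ (Theorem 3). At or above capacity we require $M=O(u)$. For a fixed buffer, the tail is exponential uniformly in the network size exactly when $G$ stays bounded.

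Section II describes the model, and Section III develops the tools. Section IV states the delay results, which Section V illustrates. Section VI discusses related works, and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

Apart from mobility, the system, its medium access control (MAC) protocol and its dispatching scheme are those of [1].

### A. System Models

**Network Model and Mobility Model:** Time is slotted. There are $n$ nodes and $V=m^2$ cells, which form the torus $\mathbb T=\mathbb Z_m^2$. Under *Markov mobility*, the nodes follow independent stationary copies of an irreducible aperiodic Markov chain on $\mathbb T$.

*Random walk mobility* is the special case in which the steps are independent with a symmetric law $\kappa$, and $\hat\kappa(k)=\sum_y\kappa(y)\cos(k\cdot y)$ satisfies

$$-1+\delta\le\hat\kappa(k)\le1-\delta|k|^2,\qquad k\in\tfrac{2\pi}{m}\mathbb Z^2\cap(-\pi,\pi]^2. \tag{1}$$

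The constant $\delta>0$ is fixed, while $\kappa$ may depend on $m$.

*Remark 1:* Condition (1) says that the walk is uniformly aperiodic and two-dimensional. It holds for IID mobility, where $\kappa$ is uniform. It also holds for every fixed symmetric, irreducible, aperiodic step law on $\mathbb Z^2$ reduced modulo $m$, including heavy-tailed laws.

**Communication Model:** A node can reach its own cell and the eight adjacent cells. A transmission carries one packet.

**Traffic Model:** Each node is the source of one flow and the destination of another. We follow a source $S$ with destination $D$. At the end of each slot, $S$ generates a packet with probability $\lambda\in(0,1)$, independently of everything else. The packet joins a first-come-first-served local-queue if that queue holds fewer than $M$ packets, and is dropped otherwise.

### B. MAC Protocol

Let $\alpha\ge2$ divide $m$. The $\alpha^2$ cosets of $\alpha\mathbb Z^2$ in $\mathbb T$ are called equivalent-classes (ECs). They are activated in a fixed cyclic order, one per slot, with a uniformly random initial phase. In each occupied active cell, one uniformly chosen node obtains the channel. As in [1], $\alpha$ is large enough to prevent interference.

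### C. PD-$f$ Scheme

Suppose that $S$ obtains the channel and has a packet. If $D$ is in range, $S$ delivers its head-of-line packet and removes it. Otherwise $S$ dispatches that packet with probability $q\in(0,1)$, and removes it after its $f$-th dispatch.

Except in Theorem 1, we assume random walk mobility and $n=\lfloor\rho V\rfloor$. The parameters $\rho>0$, $\alpha$, $q$, $f$ and $\delta$ are fixed, and so is $\lambda$ outside Theorem 2. Positive constants $c,C$ depend only on fixed quantities. In particular, they do not depend on $m$, $M$ or $\kappa$.

## III. Green Function-Based Theoretical Framework

This section expresses the local-queue through a count of dispatch opportunities, and then estimates that count.

### A. Workload Modeling

Suppose that at the end of slot $t$ the queue holds $l$ packets, the first of which has been dispatched $j$ times. Its *workload* is then $W_t=fl-j\in\{0,\dots,Mf\}$. We use the following notation.

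- $X_t$ is the cell of $S$, and $\chi_t$ indicates that this cell is active.
- $\xi_t$ is the number of other nodes in $X_t$.
- $d_t$ indicates that $D$ is in range.
- $\sigma_t$ indicates that $S$ obtains the channel and that its dispatch coin, tossed in every slot, succeeds.

For an interval $I$ of slots, let $N(I)=\sum_{t\in I}\sigma_t$, and let $A(I)$ count the generated packets. We write $N(s,t]$ and $A(s,t]$ when $I=(s,t]$. Given the phase and all paths, the $\sigma_t$ are independent with means $q\chi_t/(1+\xi_t)$. Put $a=q/\alpha^2$ and

$$\mu(x)=a\,\frac{1-e^{-x}}{x}=a\int_0^1e^{-xz}\,dz. \tag{2}$$

The function $\mu$ is decreasing and convex, and $\mathbb E\sigma_t=\mu(\rho)+O(1/V)$. We call $\lambda f$ the *load* and $\mu(\rho)$ the *capacity*.

Whenever $W_{t-1}>0$,

$$\sigma_t\le\text{work removed in slot }t\le\sigma_t+fd_t. \tag{3}$$

We work in the steady state, which is unique by Theorem 1. Looking back to the last slot in which the queue was empty after the transmission stage gives

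$$W_0\le f+\sup_{s\ge0}\{fA(-s,0]-N(-s,0]\}. \tag{4}$$

Let $p_{\rm in}$ be the probability of an insertion in a given slot. The mean work removed per slot is $fp_{\rm in}$, and $\lambda\Pr\{W_{t-1}=0\}\le p_{\rm in}$. Hence (3) and Jensen's inequality give

$$(f+1/\lambda)\,p_{\rm in}\ge\mathbb E\sigma_t\ge a/(1+\rho). \tag{5}$$

### B. Green Function and Some Basic Results

Let $P$ be the transition operator of the walk and $\kappa_t$ its $t$-step law. The *truncated Green function* is

$$G(s)=1+\sum_{t=1}^s r_t,\qquad r_t=\max_y\kappa_t(y)-\frac1V. \tag{6}$$

Under IID mobility, $G\equiv1$. Norms and inner products use counting measure, and $\mathcal E(\phi)=\langle\phi,\phi-P\phi\rangle$. The $\sigma$-field $\mathcal F_t$ contains the phase and all positions up to slot $t$.

**Lemma 1:** Under random walk mobility, the following hold.

(i) The sequence $r_t$ is nonincreasing, and $|\kappa_t(y)-1/V|\le C/t$. For $s'\ge s\ge1$,
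$$G(s')\le G(s)+C\log(s'/s),\qquad G(s)\le C\log(2\min\{s,V\}).$$

(ii) Every EC $\mathcal C$ satisfies $|\kappa_t(\mathcal C)-\alpha^{-2}|\le(1-\alpha^{-2})e^{-ct}$. For every interval $I$ and $z>0$,
$$\Pr\Big\{\Big|\sum_{t\in I}(\chi_t-\alpha^{-2})\Big|>z\Big\}\le Ce^{-cz^2/|I|}. \tag{7}$$

(iii) If $G=G(u)$ is sufficiently large, there is $\phi:\mathbb T\to[0,1]$ such that
$$\phi(y)\ge1-\frac{C|y|^2}{G},\quad P\phi\ge\phi-\frac CG,\quad \mathcal E(\phi)\le\frac{1+C/G}{G},\quad \|\phi\|^2\le\frac{C\min\{u,V\}}{G^2}. \tag{8}$$

(iv) For a fixed step law on $\mathbb Z^2$ with finite covariance matrix $\Sigma$, as $u,m\to\infty$,
$$G(u)\sim\frac{\log\min\{u,V\}}{2\pi\sqrt{\det\Sigma}}.$$

*Proof:* See Appendix A.

The next lemma bounds the contention that one node can cause.

**Lemma 2:** Let $I_1,I_2$ be consecutive intervals of $s_1,s_2\ge0$ slots, let $s=s_1+s_2$, and let $H\ge G(s)$. Let $Y$ be the path of one node. Let $F_t\ge0$ be deterministic functions with $\sum_yF_t(y)\le\gamma_j<1/H$ for $t\in I_j$. With $\Gamma_j=\gamma_j/(1-\gamma_jH)$,
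$$\log\mathbb E\exp\sum_{t\in I_1\cup I_2}F_t(Y_t)\le\frac{s_1\Gamma_1+s_2\Gamma_2+Cs\Gamma_1\Gamma_2}{V}.$$

*Proof:* See Appendix B.

For $\tau\ge0$ define

$$\Phi(x)=(\sqrt x-\sqrt\rho)^2,\qquad\Lambda(\tau)=\min_{x\ge\rho}\{\Phi(x)+\tau\mu(x)\}. \tag{9}$$

The minimizer $x(\tau)$ solves $\tau|\mu'(x)|=1-\sqrt{\rho/x}$ and increases continuously from $\rho$ to $\infty$. Since $\Lambda'(\tau)=\mu(x(\tau))$, the function $\Lambda$ is strictly concave, with $\Lambda(0)=0$, $\Lambda'(0)=\mu(\rho)$ and $\Lambda'(\infty)=0$.

**Lemma 3:** (i) Fix $\tau_1,\tau_2,\epsilon>0$. There is $H_0$ such that, for $I_j,s_j,H$ as in Lemma 2 and $m,H\ge H_0$,
$$\log\mathbb E\exp\Big(-\frac{\tau_1N(I_1)+\tau_2N(I_2)}H\Big)\le-(1-\epsilon)\frac{s_1\Lambda(\tau_1)+s_2\Lambda(\tau_2)}H.$$

(ii) Along any sequence with $\theta>0$ and $(1-e^{-\theta})G(u)\to\infty$,
$$\log\mathbb Ee^{-\theta N(0,u]}\le-(2-o(1))\,u\sqrt{a(1-e^{-\theta})/G(u)}.$$

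*Proof:* See Appendix C.

## IV. Source Delay Analysis

**Definition 1:** Condition the steady state on an insertion at the end of slot $0$. The *source delay* $U$ is the index of the slot in which the inserted packet is removed.

We first give the exact law of $U$. We then evaluate it near capacity and in the tail.

### A. Exact Distribution of Source Delay

Let $e$ record all positions and the active EC. This environment is a Markov chain, whose transition matrix we call $\mathbf K$. It determines $\chi$, $\xi$ and $d$, and hence
$$p_0(e)=\frac{\chi d}{1+\xi},\qquad p_1(e)=\frac{q\chi(1-d)}{1+\xi}.$$

Define three matrices on the pairs $(e,W)$.

- $\mathbf S$ first moves $e$ to $e'$ according to $\mathbf K$. If $W\ge1$, it then replaces $W$ by $f(\lceil W/f\rceil-1)$ with probability $p_0(e')$, or by $W-1$ with probability $p_1(e')$. Otherwise $W$ is unchanged.
- $\mathbf A^+$ has entry $\lambda$ from $(e,W)$ to $(e,W+f)$ when $W\le(M-1)f$, and zeros elsewhere.
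- $\mathbf A^0$ is the diagonal matrix that makes $\mathbf A^++\mathbf A^0$ stochastic.

**Theorem 1:** Under Markov mobility, $\mathbf S(\mathbf A^++\mathbf A^0)$ has a unique stationary distribution $\boldsymbol\pi$. Let $\boldsymbol\pi^+$ and $\mathbf T$ be the restrictions of $\boldsymbol\pi\mathbf S\mathbf A^+/(\boldsymbol\pi\mathbf S\mathbf A^+\mathbf 1)$ and $\mathbf S$ to $W\ge1$. Then

$$\begin{aligned}\Pr\{U\le u\}&=1-\boldsymbol\pi^+\mathbf T^u\mathbf 1,\\ \overline U&=\boldsymbol\pi^+(\mathbf I-\mathbf T)^{-1}\mathbf 1,\\ \operatorname{Var}U&=\boldsymbol\pi^+(\mathbf I+\mathbf T)(\mathbf I-\mathbf T)^{-2}\mathbf 1-\overline U^2.\end{aligned} \tag{10}$$

Under IID mobility, these formulas reduce to Theorem 1 of [1].

*Proof:* See Appendix D.

The matrix $\mathbf T$ has $Mf\alpha^2m^{2n}$ rows, so (10) cannot be evaluated directly in a large network. The next two theorems replace the whole environment by one value of $G$.

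### B. CDF, Mean and Variance Near Capacity

**Theorem 2:** Under random walk mobility, consider a sequence of networks with $M\to\infty$, $m\ge M$ and $G:=G(M^2)\to\infty$. Let $\lambda$ vary so that

$$\frac{2Mf\,(\mu(\rho)-\lambda f)}{\rho\,\mu'(\rho)^2\,G}\to\zeta\in\mathbb R. \tag{11}$$

Then, for $0\le y\le1$,

$$\begin{aligned}\Pr\Big\{U\le\frac{Mf}{\mu(\rho)}\,y\Big\}&\to\frac{1-e^{-\zeta y}}{1-e^{-\zeta}},\\ \overline U&\sim\frac{Mf}{\mu(\rho)}\Big(\frac1\zeta-\frac1{e^\zeta-1}\Big),\\ \operatorname{Var}U&\sim\Big(\frac{Mf}{\mu(\rho)}\Big)^2\Big(\frac1{\zeta^2}-\frac{e^\zeta}{(e^\zeta-1)^2}\Big).\end{aligned} \tag{12}$$

At $\zeta=0$, the three functions of $\zeta$ are read as $y$, $1/2$ and $1/12$.

*Proof:* See Appendix E.

### C. Tail of Source Delay

Let $\beta\ge0$ be the largest root of $\Lambda(\beta)=\lambda f\beta$. It is positive exactly when $\lambda f<\mu(\rho)$.

**Theorem 3:** Under random walk mobility, consider a sequence with $m,u\to\infty$ and $w:=Mf/u\to w_0\in[0,\infty]$. If $\lambda f\ge\mu(\rho)$, assume $w_0<\infty$. Write $G=G(u)$.

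(a) Suppose that $G\to\infty$ and $w_0>0$. Let $x^*$ be the least $x\ge x(\beta)$ with $\mu(x)\le w_0$. Then
$$-\log\Pr\{U>u\}=(K+o(1))\frac uG,\qquad K=\Phi(x^*)+\beta\mu(x^*). \tag{13}$$
Here $K>0$ exactly when $\min\{\lambda f,w_0\}<\mu(\rho)$.

(b) Suppose that $G\to\infty$ and $w_0=0$. Let $v>0$ solve $v(v+w)=a/G$. Then
$$-\log\Pr\{U>u\}\sim u\,\big[\,2v-w\log(1+v/w)\,\big]. \tag{14}$$
In particular, for fixed $M$,
$$-\log\Pr\{U>u\}\sim\frac{2u}{\alpha}\sqrt{\frac q{G(u)}}.$$

(c) If $G$ is bounded and $\min\{\lambda f,w_0\}<\mu(\rho)$, then $-\log\Pr\{U>u\}=\Theta(u)$.

*Proof:* See Appendix F.

No relation between $u$ and $m$ is needed in Theorem 3.

## V. Source Delay Illustrations

Consider the usual local walk, in which a node chooses uniformly among its own cell and the eight adjacent cells. Lemma 1(iv) gives $G(u)\sim\frac3{4\pi}\log\min\{u,m^2\}$. Since $G$ grows slowly, convergence in Theorems 2 and 3 may be slow. We make no claim about their numerical accuracy in networks of moderate size.

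### A. Mean Delay

For $\zeta>0$, Theorem 2 gives $\overline U=\Theta(M)$. Now keep all other parameters and use IID mobility. The supremum in (4) is then that of a random walk with bounded independent increments and negative drift of order $(\log M)/M$. Its mean is $O(M/\log M)$, because Kingman's bound [4] limits it by the step variance divided by twice the absolute drift. By (3) and (5), the IID mean delay is also $O(M/\log M)$. The IID formula therefore underestimates the mean by a factor of order at least $\log M$.

### B. Shape of the Tail

Below capacity and with $G\to\infty$, Theorem 3 yields three successive shapes.

| Deadline | Leading term of $-\log\Pr\{U>u\}$ |
|---|---|
| $u\le Mf/\mu(x(\beta))$ | $\lambda f\beta\,u/G$ |
| $M\ll u\ll M\sqrt G$ | $a\,u^2/(MfG)$ |
| $u\gg M\sqrt G$ | $2u\sqrt{a/G}$ |

For the local walk and a fixed buffer,
$$\Pr\{U>u\}=\exp\left(-(1+o(1))\frac{4u}{\alpha}\sqrt{\frac{\pi q}{3\log\min\{u,m^2\}}}\right).$$
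The constant does not depend on $\rho$, $\lambda$, $f$ or $M$.

The proof shows where this rate comes from. Maintaining a large density $x$ around $S$ costs about $x/G$ per slot in the exponent. Losing every contention in that crowd costs about $a/x$. The sum is smallest at $x=\sqrt{aG}$.

## VI. Related Works

### A. Delay Studies

The closest work is [1], whose model we use and whose phase-type argument proves Theorem 1. Under IID mobility the local-queue has independent service times, and delay transforms for finite queues of this kind go back to Lavenberg [5].

Liu et al. [2], [3] study end-to-end delay with limited buffers and model the service at the source as a Bernoulli process. In [3] this model is also applied to random walk mobility, and it agrees with simulations on a $6\times6$ network. For PD-$f$, our results show that such a description fails asymptotically, both for the tail and for the mean near capacity.

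El Gamal et al. [6] obtained the order of the end-to-end delay under random walks. Ramesan and Baccelli [7] studied how the speed of mobile interferers affects the workload of a link with an infinite buffer.

### B. Occupation Times and Queueing Asymptotics

The scale $t/\log t$ and the rate function $\Phi$ come from the work of Cox and Griffeath [8] on the occupation time of a fixed site by independent walks. The order $t\log t$ for the variance of this occupation time is also classical. Chang, Landim and Lee [9] treated the planar exclusion process. We borrow two standard ideas from that literature: replacing a local function by its local equilibrium average, and proving lower bounds by tilting the dynamics. Lemma 2 is a form of the Kac–Khas'minskii moment expansion.

Drewitz et al. [10] and Peres et al. [11] obtained tails $\exp(-\Theta(t/\log t))$ for survival among moving traps in the plane. Confining the tagged walk, as we do in Appendix F, is an idea used in [10]. In those problems survival requires an empty region. Here it requires a crowd, and the unbounded optimal density of that crowd produces the scale $u/\sqrt G$.

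Passing from large deviations at sublinear speed to queue tails follows Duffield and O'Connell [12]. The reflected Brownian approximation of a finite buffer is classical [13], [14].

## VII. Conclusion

We extended the source delay formulas of [1] to Markov mobility. For random walks satisfying (1), with fixed node density and divergent Green function, we obtained the limiting CDF, mean and variance near capacity for growing buffers $M\le m$, as well as the sharp logarithmic tail. In both results mobility enters only through $G$. Error bounds that are useful at moderate network sizes remain open.

## Appendix A: Proof of Lemma 1

(i) Condition (1) gives $|\hat\kappa(k)|\le e^{-c|k|^2}$. By Fourier inversion,
$$|\kappa_t(y)-1/V|\le V^{-1}\sum_{k\ne0}e^{-ct|k|^2}.$$
This is at most $C/t$, and at most $CV^{-1}e^{-ct/V}$ for $t\ge V$. Summation gives the bounds on $G$. The sequence $r_t$ is nonincreasing because convolution with $\kappa$ does not increase a maximum.

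(ii) The indicator of an EC is a combination of the $\alpha^2$ characters with $k\in(2\pi/\alpha)\mathbb Z^2$, with coefficients of modulus $\alpha^{-2}$. This proves the first bound, and hence $|\mathbb E[\chi_{t+j}\mid\mathcal F_t]-\alpha^{-2}|\le e^{-cj}$. The Doob martingale of $\sum_I(\chi_t-\alpha^{-2})$ therefore has a bounded initial value and bounded increments. Azuma's inequality gives (7).

(iii) Put $z=1-1/u$ and
$$g(y)=\sum_{t\ge0}z^t\Big(\kappa_t(y)-\frac1V\Big)=\frac1V\sum_{k\ne0}\frac{\cos(k\cdot y)}{1-z\hat\kappa(k)}.$$
The Fourier coefficients of $\kappa_{2j}$ are nonnegative, so $r_{2j}=\kappa_{2j}(0)-1/V$. Thus
$$g(0)\le\sum_{t\ge0}z^tr_t\le2\sum_{j\ge0}z^{2j}r_{2j}=g(0)+\frac1V\sum_{k\ne0}\frac1{1+z\hat\kappa(k)}\le g(0)+C.$$
Since $r_t\le C/t$, we have $\sum_tz^tr_t=G+O(1)$. Hence $g(0)=G+O(1)$.

Next, $1-z\hat\kappa(k)\ge1/u+\delta|k|^2/2$ and $1-z\hat\kappa\ge z(1-\hat\kappa)$. The Fourier formula and Parseval's identity give
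$$0\le g(0)-g(y)\le C|y|^2,\qquad\mathcal E(g)\le g(0)/z,$$
$$\|g\|^2\le\frac CV\sum_{k\ne0}(u^{-1}+|k|^2)^{-2}\le C\min\{u,V\}.$$
Finally, $g-zPg=1_{\{0\}}-1/V\le1$, which implies $Pg_+\ge g_+-1$. Taking the positive part increases neither the norm nor $\mathcal E$. So $\phi=g_+/g(0)$ satisfies (8).

(iv) Here $1-\hat\kappa(k)\sim k^{\mathsf T}\Sigma k/2$ as $k\to0$. In the sum for $g(0)$, frequencies outside a fixed neighborhood of $0$ contribute $O(1)$. So do those with $|k|\le C\min\{u,V\}^{-1/2}$. Comparing the remaining sum with $(2\pi)^{-2}\int2\,dk/(k^{\mathsf T}\Sigma k)$ over the same annulus gives the claim. ∎

## Appendix B: Proof of Lemma 2

Put $\tilde F_t=e^{F_t}-1$. For $t\in I_j$, its total mass is at most $\tilde\gamma_t:=e^{\gamma_j}-1$. Expand $\prod_t(1+\tilde F_t(Y_t))$. By the Markov property, the term indexed by $t_1<\dots<t_l$ has mean at most
$$\frac{\tilde\gamma_{t_1}}V\prod_{i=2}^l\tilde\gamma_{t_i}\Big(r_{t_i-t_{i-1}}+\frac1V\Big).$$

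Expand this product as well, and cut the sequence of times wherever $1/V$ is chosen. Call the pieces *runs*, and give a run $t_1<\dots<t_l$ the weight $V^{-1}\tilde\gamma_{t_1}\prod_{i\ge2}\tilde\gamma_{t_i}r_{t_i-t_{i-1}}$. Different terms correspond to different sets of runs. The logarithm of the expectation is therefore at most the total weight of all runs.

The runs inside $I_j$ with a prescribed first slot, or a prescribed last slot, have total weight at most
$$\frac1V\cdot\frac{\tilde\gamma}{1-\tilde\gamma(H-1)}\le\frac{\Gamma_j}V,\qquad\tilde\gamma=e^{\gamma_j}-1,$$
because $1+1/\tilde\gamma\ge1/\gamma_j>H$. A run that meets both intervals splits at its unique step from $I_1$ to $I_2$. Such runs have total weight at most
$$V^{-1}\Gamma_1\Gamma_2\sum_{i\le s}i\,r_i\le Cs\Gamma_1\Gamma_2/V.$$
Adding the three contributions proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Fix $\epsilon\in(0,1/2)$. By Lemma 1, we can fix an integer $b$ such that, for large $m$, $\max\kappa_b\le\epsilon/2$ and $\kappa_b(\mathcal C)\ge(1-\epsilon)\alpha^{-2}$ for every EC.

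Let $\theta_j>0$ and $\vartheta_j=1-e^{-\theta_j}$. For $t\in I_j$ put
$$Z_t=\min\Big\{\frac{\vartheta_jq\chi_t}{1+\xi_t},\frac{\epsilon^2}b\Big\},\qquad\bar Z_t=\mathbb E[Z_t\mid\mathcal F_{t-b}].$$
Conditioning on the paths and the phase gives $\mathbb Ee^{-\sum_j\theta_jN(I_j)}\le\mathbb Ee^{-\sum Z_t}$.

Since $bZ_t/\epsilon\in[0,\epsilon]$,
$$\mathbb E[e^{-bZ_t/\epsilon}\mid\mathcal F_{t-b}]\le e^{-(1-\epsilon)b\bar Z_t/\epsilon}.$$
Iterate this along each residue class modulo $b$, and combine the classes by Hölder's inequality. The result is $\mathbb E\exp\{\epsilon^{-1}\sum_t((1-\epsilon)\bar Z_t-Z_t)\}\le1$. A second use of Hölder's inequality, with exponents $1/\epsilon$ and $1/(1-\epsilon)$, yields

$$\mathbb Ee^{-\sum Z_t}\le\big(\mathbb Ee^{-\sum\bar Z_t}\big)^{1-\epsilon}. \tag{15}$$

Suppose that $\eta_j$ and $\gamma_j\in[0,1/H]$ satisfy

$$\alpha^{-2}\,\mathbb E\min\Big\{\frac{\vartheta_jq}{1+\xi},\frac{\epsilon^2}b\Big\}\ge\eta_j-\gamma_j\mathbb E\xi \tag{16}$$

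for every sum $\xi$ of independent Bernoulli variables with means at most $\epsilon/2$. Given $\mathcal F_{t-b}$ and $X_t=y$, the count $\xi_t$ is such a sum. Its mean is $\sum_i\kappa_b(y-Y^i_{t-b})$, where the $Y^i$ are the paths of the other nodes.

Let $\omega_t$ be the law of $X_t$ given $\mathcal F_{t-b}$ and $\chi_t=1$. Then
$$\bar Z_t\ge(1-\epsilon)\eta_j-\sum_iF_t(Y^i_{t-b}),\qquad F_t(\cdot)=(1-\epsilon)\gamma_j\sum_y\omega_t(y)\kappa_b(y-\cdot).$$
The function $F_t$ has mass $(1-\epsilon)\gamma_j$ and depends only on the phase and the path of $S$. Condition on these, apply Lemma 2 to each of the $n-1\le\rho V$ other nodes, and use (15). This gives

$$\log\mathbb Ee^{-\sum_j\theta_jN(I_j)}\le-(1-\epsilon)^2\sum_js_j\Big(\eta_j-\frac{\rho\gamma_j}{1-(1-\epsilon)\gamma_jH}\Big)+\frac{Cs}{\epsilon^2H^2}. \tag{17}$$

(i) Take $\theta_j=\tau_j/H$. For large $H$, the truncation in (16) has no effect. If $\xi$ has Bernoulli means $\pi_i\le\epsilon/2$, then
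$$a\,\mathbb E\frac1{1+\xi}=a\int_0^1\prod_i(1-\pi_iz)\,dz\ge\mu((1+\epsilon)\mathbb E\xi)\ge(1-\epsilon)\mu(\mathbb E\xi).$$
The last step holds because $x\mu(x)$ is increasing. The tangent to $\mu$ at $x=x(\tau_j)$ now gives (16) with
$$\eta_j=(1-\epsilon)\vartheta_j\big(\mu(x)+x|\mu'(x)|\big),\qquad\gamma_j=(1-\epsilon)\vartheta_j|\mu'(x)|.$$
Here $\gamma_jH\le\tau_j|\mu'(x)|=1-\sqrt{\rho/x}$. So the bracket in (17) is at least
$$(1-\epsilon)\vartheta_j\big[\mu(x)+|\mu'(x)|(x-\sqrt{\rho x})\big]=(1-\epsilon)\vartheta_j\Lambda(\tau_j)/\tau_j.$$
Since $\vartheta_j\sim\tau_j/H$ as $H\to\infty$, the claim follows after renaming $\epsilon$.

(ii) Use one interval, with $H=G(u)$ and $x=\sqrt{a\vartheta H}$. Lemma 1(i) forces $m\to\infty$. We have
$$\frac1{1+\xi}\ge\frac2x-\frac{1+\xi}{x^2},$$
and $2\vartheta q/x\to0$. Hence (16) eventually holds with $\eta=2\sqrt{a\vartheta/H}-1/H$ and $\gamma=1/H$. The bracket in (17) is $2\sqrt{a\vartheta/H}-(1+\rho/\epsilon)/H$. As $\vartheta H\to\infty$ and $\epsilon$ is arbitrary, the claim follows. ∎

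## Appendix D: Proof of Theorem 1

The joint position chain is irreducible and aperiodic, so its product with the cyclic phase is irreducible. From any state, with positive probability no packet is generated while the queue empties and the environment reaches a prescribed state. Thus $\boldsymbol\pi$ is unique. The same argument shows that $\mathbf T$ has spectral radius less than one.

The vector $\boldsymbol\pi^+$ is the law of $(e,W_0)$ given an insertion in slot $0$. Later packets do not affect the inserted one. Hence $U$ is the hitting time of $W=0$ for the chain $\mathbf S$ started from $\boldsymbol\pi^+$, and $\Pr\{U>u\}=\boldsymbol\pi^+\mathbf T^u\mathbf 1$. Summing over $u\ge0$ with weights $1$ and $2u+1$ gives the first two moments.

Under IID mobility, the triples $(\chi_t,\xi_t,d_t)$ are IID. Summing out $e$ replaces $p_0(e)$ and $p_1(e)$ by their means. Under the relabeling $W=fl-j$, this gives the chain and the formulas of [1]. ∎

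## Appendix E: Proof of Theorem 2

Put $T=(Mf)^2/G$. Then $\sqrt{TG}=Mf$ and $T=o(V)$. By Lemma 1(i), $G(\lceil t_0T\rceil)\sim G$ for each fixed $t_0>0$. We first prove, on compact time intervals,

$$\frac{N(0,Tt]-\mu(\rho)Tt}{Mf}\Rightarrow\sqrt\rho\,|\mu'(\rho)|\,\mathsf B(t), \tag{18}$$

where $\mathsf B$ is a standard Brownian motion. Centering by $\mathbb E\sigma_t$ instead of $\mu(\rho)$ changes the numerator by $O(T/V)=o(1)$. Let $\mathbb E'$ denote expectation given the phase and the path of $S$.

**Step 1: Tightness.** For $|I|\le V$, let $L_i$ count the slots of $I$ in which node $i$ shares the cell of $S$. Ordering the collision times and using the Markov property gives

$$\mathbb E'L_i^k\le k!\,\frac{|I|}V\Big(G(|I|)+\frac{|I|}V\Big)^{k-1}. \tag{19}$$

Reveal the paths of the other nodes one at a time. The $i$-th martingale increment of $\sum_I\chi_t/(1+\xi_t)$ has absolute value at most $L_i+\mathbb E'L_i$. By Burkholder's inequality, the conditional fourth central moment of this sum is at most
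$$C\big[n\mathbb E'L_1^4+(n\mathbb E'L_1^2)^2\big]\le C|I|^2G(|I|)^2.$$
The randomness of the $\sigma_t$ given all paths contributes $O(|I|^2)$ to the fourth moment. By (7), so does the conditional mean. Hence

$$\mathbb E\big(N(I)-\mathbb EN(I)\big)^4\le C|I|^2G(|I|)^2. \tag{20}$$

Kolmogorov's criterion gives tightness of the linearly interpolated processes in (18).

**Step 2: Linearization.** Let $\omega$ be a step function with bounded support in $(0,\infty)$, and put $\omega_t=\omega(t/T)$. It suffices to prove a central limit theorem for $\sum_t\omega_t(\sigma_t-\mathbb E\sigma_t)$.

For $\xi$ binomial with parameters $n-1$ and $1/V$, write
$$\frac1{1+\xi}=\ell_0+\ell_1(\xi-\mathbb E\xi)+\psi(\xi),$$
where $\psi(\xi)$ is orthogonal to $1$ and to $\xi$. Passing to the Poisson limit gives $q\ell_1\to\alpha^2\mu'(\rho)$.

Under $\mathbb E'$, the two collision indicators of one node at times $t\ne t'$ have correlation $O(1/|t-t'|)$, by Lemma 1(i). Expand $\psi$ in products of the standardized indicators of distinct nodes. By symmetry and orthogonality, only products of degree at least two occur. Therefore
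$$|\mathbb E'\psi(\xi_t)\psi(\xi_{t'})|\le C/|t-t'|^2.$$
So the $\psi$-terms have total variance $O(T)$. The same holds for the $\ell_0$-terms, by (7), and for the randomness of the $\sigma_t$ given all paths. These parts are negligible on the scale $\sqrt{TG}$.

What remains is $q\ell_1\sum_i(L_i^\omega-\mathbb E'L_i^\omega)$, where $L_i^\omega=\sum_t\omega_t\chi_t1\{Y_t^i=X_t\}$. The $L_i^\omega$ are conditionally independent.

**Step 3: Variance.** The conditional variance of $\sum_iL_i^\omega$ is
$$O(T)+\frac{2(n-1)}V\sum_{j\ge1}\sum_t\omega_t\omega_{t+j}R_{t,j},\qquad R_{t,j}=\chi_t\chi_{t+j}\Big(\kappa_j(X_{t+j}-X_t)-\frac1V\Big).$$
For a suitable EC $\mathcal C$,
$$\mathbb E[R_{t,j}\mid\mathcal F_t]=\chi_t\sum_{y\in\mathcal C}\kappa_j(y)\Big(\kappa_j(y)-\frac1V\Big)=\alpha^{-2}\chi_tr_{2j}+O(e^{-cj}).$$
To see the second equality, expand $1_{\mathcal C}$ in characters. The trivial character gives the main term. A character $k_0\ne0$ contributes at most $V^{-1}\sum_k|\hat\kappa(k)\hat\kappa(k+k_0)|^j\le e^{-cj}$, since one of $k$ and $k+k_0$ is at distance at least $\pi/\alpha$ from $2\pi\mathbb Z^2$.

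For fixed $j$, the differences $R_{t,j}-\mathbb E[R_{t,j}\mid\mathcal F_t]$ are $O(1/j)$, and they are orthogonal at time separations of at least $j$. Their weighted sum over $t$ thus has $L^2$ norm $O(\sqrt{T/j})$. Summing over $j=O(T)$ gives $O(T)$.

Because $r_t$ is nonincreasing, $\sum_{j\le\epsilon T}r_{2j}\sim G/2$ for each fixed $\epsilon>0$. The remaining relevant $j$ contribute $O_\epsilon(1)$ to $\sum_jr_{2j}$. Together with (7), this shows that the conditional variance, divided by $TG$, converges in probability to $\rho\alpha^{-4}\int\omega^2$.

By (19), the fourth central moments of the $L_i^\omega$ sum to $O(TG^3)=o(T^2G^2)$. Lyapunov's theorem applies. Multiplying the variance by $(q\ell_1)^2$ gives $\rho\mu'(\rho)^2\int\omega^2$, which proves (18).

**Step 4: Workload.** Let $\tilde W_t$ be $W_t$ clipped to $[f,(M-1)f]$. An opportunity is wasted only when $\tilde W_t=f$, and a packet is dropped only when $\tilde W_t=(M-1)f$. By (3), $\tilde W$ is therefore the two-sided reflection, started at $\tilde W_0$, of
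$$fA(0,t]-N(0,t]+O\Big(1+\sum_{j=1}^td_j\Big).$$
Over $O(T)$ slots, $\sum d_j$ has mean $O(T/V)=o(1)$, and the arrivals fluctuate by $O(\sqrt T)=o(M)$. By (11) and (18), the rescaled input converges to a Brownian motion with variance $\rho\mu'(\rho)^2$ and drift $-\zeta\rho\mu'(\rho)^2/2$.

We use two standard facts. First, two-sided reflection is Lipschitz in the uniform norm and monotone in the initial state [13]. Second, from any start, Brownian motion with drift $b_0$ and variance $b_1$, reflected in $[0,1]$, converges in law to the density proportional to $e^{2b_0y/b_1}$ [14, Ch. 5].

Bound $\tilde W$ between the reflections started at the two endpoints. Take the network limit at time $t_0T$, and then let $t_0\to\infty$. By stationarity, $W_0/(Mf)$ converges in law to the density proportional to $e^{-\zeta y}$ on $[0,1]$.

**Step 5: Delay.** Packet generation in slot $0$ is independent of $W_{-1}$. It leads to an insertion unless $W_{-1}>(M-1)f$, an event of vanishing probability. Since $|W_0-W_{-1}|\le f$, the workload limit also holds given an insertion.

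By (20) and monotonicity, $N(0,t]=\mu(\rho)t+o(M)$ in probability, uniformly for $t\le CM$. With probability tending to one, $D$ is out of range during these slots. By (5), both statements remain true given an insertion. Thus (3) gives $\mu(\rho)U=W_0+o(M)$ in probability, which proves the limit of the CDF.

Finally, $U>u$ forces $N(0,u]<W_0\le Mf$. By (5), for every $\theta>0$,

$$\Pr\{U>u\}\le Ce^{\theta Mf}\,\mathbb Ee^{-\theta N(0,u]}. \tag{21}$$

Apply Lemma 3(i) with one interval, $\tau=1$ and $H=\max\{G(u),H_0\}$. For large $m$, this gives

$$\Pr\{U>u\}\le Cu\,e^{-cu/\log(2u)}\qquad(u\ge CM). \tag{22}$$

Hence all powers of $U/M$ are uniformly integrable, and the mean and variance in (12) follow. The bounds (21) and (22) use none of the special assumptions of Theorem 2. ∎

## Appendix F: Proof of Theorem 3

### A. Upper Bounds on the Tail

In case (b), take $\theta=\log(1+v/w)$. Then $1-e^{-\theta}=v/(v+w)$ and $\sqrt{a(1-e^{-\theta})/G}=v$. Also $vG=a/(v+w)\to\infty$, so $(1-e^{-\theta})G=(vG)^2/a\to\infty$. Lemma 3(ii) and (21) give
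$$-\log\Pr\{U>u\}\ge u\big[(2-o(1))v-w\log(1+v/w)\big].$$
This suffices, because the bracket in (14) lies in $[v,2v]$.

For the other cases, put $H=\max\{G,H_0\}$. Lemma 3(i) and (21) give, for fixed $\tau,\epsilon>0$,

$$\Pr\{U>u\}\le C\exp\big(-u[(1-\epsilon)\Lambda(\tau)-\tau w]/H\big). \tag{23}$$

If $w_0<\mu(\rho)$, small $\tau$ and $\epsilon$ give the upper bound in (c). In case (a) with $\beta=0$, there is nothing to prove if $K=0$. Otherwise, choose $\tau$ with $x(\tau)=x^*$. Then $\Lambda(\tau)-\tau w_0=K$, and we let $\epsilon\downarrow0$.

Now let $\beta>0$. Fix $\tau_1\in(0,\beta)$ and $\tau_2\ge\tau_1$. Choose $\epsilon$ so small that
$$c_1:=(1-\epsilon)\Lambda(\tau_1)-(1+\epsilon)\lambda f\tau_1>0.$$
By (4), an insertion with $U>u$ implies that, for some $s\ge0$,
$$N(0,u]\le Mf\quad\text{and}\quad N(-s,u]\le f+fA(-s,0].$$
On this event,
$$\tau_1N(-s,0]+\tau_2N(0,u]\le\tau_1f(1+A(-s,0])+(\tau_2-\tau_1)Mf.$$

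Put $H_s=\max\{G(u+s),H_0\}$. For large $H_0$, we have $\log\mathbb Ee^{\tau_1fA(-s,0]/H_s}\le(1+\epsilon)\lambda f\tau_1s/H_s$. Since $A$ and $N$ are independent, Markov's inequality, Lemma 3(i) and (5) give
$$\Pr\{U>u\}\le C\sum_{s\ge0}e^{-(c_1s+K'u)/H_s},\qquad K'=(1-\epsilon)\Lambda(\tau_2)-(\tau_2-\tau_1)w.$$

Suppose that $K'\ge0$. Lemma 1(i) gives $H_s\le H+Cs/u$. After increasing $H_0$, we therefore have $(c_1s/2+K'u)/H_s\ge K'u/H$. Moreover $\sum_se^{-c_1s/(2H_s)}\le Cu$, because $H_s\le C\log(2(u+s))$. Hence

$$\Pr\{U>u\}\le Cu\,e^{-K'u/H}. \tag{24}$$

The choice $\tau_1=\tau_2=\beta/2$ completes the upper bound in (c). It also shows that, below capacity, (22) holds without the restriction $u\ge CM$.

For (a), take $\tau_2=\tau_1$ if $x^*=x(\beta)$. In that case $K=\Lambda(\beta)$. Otherwise choose $\tau_2$ with $x(\tau_2)=x^*$. Then $\mu(x^*)=w_0$ and $K=\Lambda(\tau_2)-(\tau_2-\beta)w_0$. In both cases, letting $\epsilon\downarrow0$ and $\tau_1\uparrow\beta$ in (24) gives the required bound.

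### B. Lower Bounds on the Tail

By Lemma 1(ii), in every slot the cell of $S$ is inactive with conditional probability at least $c$. Thus $\Pr\{U>u\}\ge c^u$, which completes (c).

From now on, $G\to\infty$. Let $\mathcal A$ be the event that some packet present at the end of slot $0$ is still present at the end of slot $u$. Summing over its insertion time and using (22) gives, for large $u$,
$$\Pr\{\mathcal A\}\le\sum_{t\ge0}\Pr\{U>u+t\}\le u^2\Pr\{U>u\}+e^{-u^{3/2}}.$$
Here (22) applies to $t\ge u^2$ because either $\beta>0$ or $M=O(u)$. Since $\log u=o(u/G)$, it suffices to bound $\Pr\{\mathcal A\}$ from below.

Fix $\epsilon\in(0,1/10)$. We use windows $I_1=(-s,0]$ and $I_2=(0,u]$ with $s=O(u)$, and densities $\rho\le x_1\le x_2=O(\sqrt G)$. These are chosen in Steps 3 and 4.

**Step 1: Paths of $S$ and $D$.** Take $\phi$ from (8), and put
$$B=\{\phi>1-\epsilon\},\qquad\psi=(\phi-1+\epsilon)_+.$$
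Then $\mathcal E(\psi)\le2/G$. Also $\|\psi\|\to\infty$, since $\phi(y)\to1$ for every fixed $y$. Thus the restriction of $P$ to $B$ has largest eigenvalue $\ell\ge1-o(1/G)$.

Let $y_0$ maximize a corresponding nonnegative eigenvector. Started at $y_0$, the walk stays in $B$ for $s+u$ steps with probability at least $\ell^{s+u}=e^{-o(u/G)}$. Choose coordinates so that $X_{-s}=y_0$. This does not change the law of the other paths.

By (7), outside an event of probability $Cu^2e^{-cu/\sqrt G}$,

$$\Big|\sum_{t\in I}(\chi_t-\alpha^{-2})\Big|\le uG^{-1/4}\quad\text{for all intervals }I\subset(-s,u]. \tag{25}$$

Let $B'$ be the set of cells out of range of every cell of $B$. By (8), its complement has at most $9|B|\le CV/G^2$ cells. Let $P'$ be the restriction of $P$ to $B'$, and let $l$ be the least even integer with $l\ge s+u$. The spectral theorem and Jensen's inequality show that $D$ stays in $B'$ with probability at least
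$$\frac{\langle1_{B'},P'^{\,l}1_{B'}\rangle}V\ge\frac{|B'|}V\Big(\frac{\langle1_{B'},P1_{B'}\rangle}{|B'|}\Big)^l\ge\frac12\Big(1-\frac C{G^2}\Big)^l=e^{-o(u/G)}.$$

So, with probability at least $e^{-o(u/G)}$, the source stays in $B$, (25) holds, and $d_t=0$ throughout both windows. Fix such paths of $S$ and $D$, and fix the phase. All estimates below are uniform in this choice.

Consider the last dropped packet in $I_1$, if there is one. Whatever the value of $W_{-s}$, (3) gives $W_0\ge\underline W$, where

$$\underline W=\min\Big\{fA(I_1)-N(I_1),\ \min_{0\le t<s}\big[(M-1)f+1+fA(-t,0]-N(-t,0]\big]\Big\}. \tag{26}$$

Thus $\mathcal A'=\{\underline W>N(I_2)\}$ implies $\mathcal A$, and $\mathcal A'$ depends only on the two windows. We will construct a law $Q$ with $Q(\mathcal A')\to1$ and apply the entropy inequality

$$-\log\Pr\{\mathcal A'\}\le\frac{\mathrm{KL}+\log2}{Q(\mathcal A')}. \tag{27}$$

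Here $\Pr$ is the conditional law, and $\mathrm{KL}$ is the relative entropy of $Q$ with respect to it.

**Step 2: Paths of the other nodes.** For $j=1,2$ put
$$h_j=1+(\sqrt{x_j/\rho}-1)\phi,\qquad P_j(y,y')=\frac{P(y,y')h_j(y')}{Ph_j(y)},\qquad\nu_j=h_j\,Ph_j.$$
The kernel $P_j$ is reversible for $\nu_j$, and $\nu_1\le\nu_2$. By (8), $Z:=\sum_y\nu_2(y)$ satisfies $V\le Z\le\|h_2\|^2=(1+o(1))V$.

Under $Q$, the other $n-2$ nodes are independent, and each moves as follows.

- Its position $Y_0$ has law $\nu_2/Z$, and its future follows $P_2$.
- With probability $\nu_1(Y_0)/\nu_2(Y_0)$ it is *marked*, and its reversed past follows $P_1$.
- Otherwise its reversed past follows $P$.

We bound the entropy of one path. By the symmetry of $P$ and $\log z\le z-1$,
$$\sum_{y,y'}\nu_j(y)P_j(y,y')\log\frac{P_j(y,y')}{P(y,y')}=\sum_y\nu_j\log\frac{h_j}{Ph_j}\le\mathcal E(h_j)=\frac{\Phi(x_j)}\rho\,\mathcal E(\phi).$$
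The relative entropy of $Y_0$ is at most
$$\frac1Z\sum_y(\nu_2\log\nu_2-\nu_2+1)\le\frac{\|\nu_2-1\|^2}Z\le\frac{Cx_2^2u}{VG^2}.$$
Use the chain rule, and use convexity for the mixture in the past. Since $x_2=o(G)$, the total entropy of the paths is at most

$$(1+o(1))\frac{s\Phi(x_1)+u\Phi(x_2)}G+o\Big(\frac{ux_2}G\Big). \tag{28}$$

Let $\xi'_t\le\xi_t$ count the marked nodes in $X_t$ when $t\in I_1$, and all other nodes in $X_t$ when $t\in I_2$. It is binomial with mean $(n-2)\nu_j(X_t)/Z$. Since $X_t\in B$, (8) shows that eventually

$$x_j':=(1-5\epsilon)x_j\le\mathbb E_Q\xi'_t\le Cx_j,\qquad t\in I_j. \tag{29}$$

**Step 3: Case (a).** Fix $x_1>x(\beta)$ and $x_2>\max\{x_1,x^*\}$. Since $\mu(x(\beta))\le\lambda f$, for small $\epsilon$ we have $\mu(x_1')<\lambda f$ and $\mu(x_2')+\epsilon<w_0$. Put
$$s=\Big\lceil\frac{(\mu(x_2')+\epsilon)\,u}{\lambda f-\mu(x_1')}\Big\rceil.$$
Leave the arrivals, and the conditional law of the $\sigma_t$, unchanged. By (29) and the identity $1/(1+\xi)=\int_0^1(1-z)^\xi dz$,
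$$a\,\mathbb E_Q(1+\xi_t')^{-1}\le\mu(x_j').$$

Next we bound covariances. For $t,t'\in I_j$, let $\pi_t,\pi_{t'},\pi_{tt'}$ be the probabilities that a given node is counted at $t$, at $t'$, and at both. Then
$$\mathbb E_Q(1-z)^{\xi'_t}(1-z')^{\xi'_{t'}}=(1-z\pi_t-z'\pi_{t'}+zz'\pi_{tt'})^{n-2}.$$
This exceeds the product of the two marginal expectations by at most $n\pi_{tt'}$. Integration over $z,z'$ bounds the covariance of $(1+\xi'_t)^{-1}$ and $(1+\xi'_{t'})^{-1}$ by $n\pi_{tt'}$.

By (8), $h_j/Ph_j\le1+C/G$, so $P_j^b(y,y')\le C(1+C/G)^b\kappa_b(y'-y)$. The largest entry of $P_j^l$ is nonincreasing in $l$. Thus, for fixed $b$ and $|t-t'|\ge b$, we get $n\pi_{tt'}\le C/b+o(1)$. As $b$ is arbitrary, $\sum_{t\in I}\chi_t/(1+\xi'_t)$ has variance $o(u^2)$ for every interval $I\subset I_j$.

Combine this with (25) and the conditional independence of the $\sigma_t$. In $Q$-probability,
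$$N(I)\le\mu(x_j')|I|+o(u),\qquad A(I)=\lambda|I|+o(u).$$
A finite grid of endpoints makes these estimates uniform over $I\subset I_j$. By (26), $\underline W\ge(\mu(x_2')+\epsilon)u-o(u)$, and hence $Q(\mathcal A')\to1$.

Apply (27) and (28), and let $\epsilon\downarrow0$. We obtain
$$\limsup\Big(-\frac Gu\log\Pr\{\mathcal A\}\Big)\le\Phi(x_2)+\mu(x_2)\frac{\Phi(x_1)}{\lambda f-\mu(x_1)}.$$
As $x_1\downarrow x(\beta)$, the last fraction tends to $\beta$. For $\beta>0$, this follows from $\Lambda(\beta)=\lambda f\beta$. For $\beta=0$, the numerator is $O((x_1-\rho)^2)$ and the denominator is at least $c(x_1-\rho)$. Letting also $x_2\downarrow x^*$ proves (a).

**Step 4: Case (b).** By passing to subsequences, assume that $M$ is bounded or tends to infinity. Take $x_1=x_2=x$, where
$$x':=(1-5\epsilon)x=\frac{vG}{1-2\epsilon},\qquad s=\big\lceil M\sqrt{\min\{x,1/w\}}\big\rceil.$$
Then $\xi'_t=\xi_t$, $x\to\infty$ and $x=O(\sqrt G)$. Also $s=o(u)$ and $s/M\to\infty$.

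Leave the arrivals, and the conditional law of the $\sigma_t$ on $I_1$, unchanged. Then $A(I_1)\ge M$ with probability tending to one, and on that event $\underline W\ge(M-1)f+1-N(I_1)$. Moreover $\mathbb E_QN(I_1)\le s/x'=o(M)$.

On $I_2$, replace the conditional mean $\pi_t=q\chi_t/(1+\xi_t)$ of $\sigma_t$ by $\varrho\pi_t$. Take $\varrho=w/(v+w)$ if $M\to\infty$, and $\varrho=0$ if $M$ is bounded. The entropy added in slot $t$ is at most
$$\frac{\pi_t}{1-\pi_t}(\varrho\log\varrho-\varrho+1).$$
Indeed, as a function of $\varrho$, that entropy and its derivative vanish at $1$, and its second derivative is $\pi_t/(\varrho(1-\varrho\pi_t))$.

The binomial Chernoff bound and (29) give $\mathbb E_Q\big(x'/(1+\xi_t-q)-1\big)_+\to0$, uniformly in $t$. With (25), this yields
$$\sum_{t\in I_2}\frac{\pi_t}{1-\pi_t}\le(1+o(1))\frac{ua}{x'}=(1-2\epsilon+o(1))\,u(v+w),$$
both in mean and with probability tending to one.

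If $M\to\infty$, the conditional mean of $N(I_2)$ is therefore at most $(1-2\epsilon+o(1))Mf$ with probability tending to one. Its conditional variance is no larger. Thus $N(I_2)\le(1-\epsilon)Mf<\underline W$ with probability tending to one. If $M$ is bounded, then $N(I_2)=0$, while $N(I_1)=0$ and $\underline W\ge1$ with probability tending to one. In both cases, $Q(\mathcal A')\to1$.

By (28), the total entropy is at most
$$(1+o(1))\,u\Big[\frac xG+(v+w)(\varrho\log\varrho-\varrho+1)\Big]=u\Big[2v-w\log\Big(1+\frac vw\Big)+\big(O(\epsilon)+o(1)\big)v\Big].$$
For bounded $M$, the last equality uses $w=o(v)$. The cost $o(u/G)$ from Step 1 is negligible, because $vG\to\infty$. Applying (27) and letting $\epsilon\downarrow0$ proves (14). For fixed $M$, we have $w=o(v)$ and $v\sim\sqrt{a/G}$, which gives the last formula in (b). ∎
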